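# When a Soft Query Leaves No Repair: A Classification of Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repair framework of Fröhlich, Meier, Pardal and Virtema, soft queries only rank the consistent instances. Under Boolean annotations they have no influence on whether a repair exists. We show that this changes for real and rational annotations, and we determine for which queries. Our setting has one self-join-free conjunctive soft query, denial constraints, and the $\ell_1$ distance between annotated answers. Repairs may delete and re-annotate facts but may not insert them.

Over the non-negative reals, repairs always exist if and only if the query is *stable*. This condition is weaker than acyclicity and can be tested in polynomial time. For every other query, forbidding one suitable fact makes existence of a repair polynomial-time equivalent to deciding whether a polynomial optimisation problem has an optimal solution. Over the non-negative rationals the boundary is head domination. Beyond it, forbidding one suitable fact makes existence of a repair equivalent to Hilbert's tenth problem over $\mathbb Q$. We also derive bounds for consistent query answering.

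## 1 Introduction

A repair of an inconsistent database is a consistent database that is as close to it as possible [3]. What counts as close depends on how the data is used. If users see the data through a report, it is sensible to measure the change in the report rather than in the stored tables. Fröhlich et al. [10] formalise this for databases annotated with elements of a semiring [12]. In their framework, hard constraints and hard queries determine which instances are admissible. The answers to *soft queries* determine how far an admissible instance is from the original.

A soft query forbids nothing, so it seems unable to prevent a database from being repaired. For set-based databases this is true, and it is used in [10] to place existence of a repair in $\mathsf{NP}$ for arbitrary soft queries. It is also true for bags when distances are natural numbers. However, the framework also admits the probability semiring $\mathbb R_{\ge0}$, where a set of distances need not have a least element. This leads to our question:

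*Which soft queries can leave a database without a repair although admissible instances exist, and how hard is it to detect this?*

**Our contribution.** We answer the question for a single self-join-free conjunctive soft query under denial constraints. We use two ingredients proposed in [10]: the hard queries that forbid insertions but leave annotations free, and the distance that sums the absolute changes of the answers. The queries fall into three classes, each recognisable in polynomial time.

- For *head-dominated* queries, repairs always exist over both $\mathbb R_{\ge0}$ and $\mathbb Q_{\ge0}$.
- For the remaining *stable* queries, repairs always exist over $\mathbb R_{\ge0}$. Over $\mathbb Q_{\ge0}$, existence is equivalent to Hilbert's tenth problem over $\mathbb Q$ for a suitable constraint.
- For *unstable* queries, the same equivalence holds over $\mathbb Q_{\ge0}$, and existence can also fail over $\mathbb R_{\ge0}$. For a suitable constraint, deciding it is exactly as hard as deciding whether a polynomial optimisation problem has an optimal solution.

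Each lower bound holds for every query in its class, with one fixed constraint that forbids a single fact. In particular, the $\mathsf{NP}$ bound of [10] does not extend to real annotations unless $\mathsf{NP}=\mathsf{coNP}$. Section 3 states the results, including their consequences for consistent query answering. The proofs are in Appendix A.

**Related work.** The complexity results of [10] concern Boolean annotations, and other semirings are left there for future work. Kolaitis et al. [15] study consistent answers on annotated data. Their repairs keep the original annotations, so existence is not an issue. Forbidding a fact while keeping a view as intact as possible resembles deletion propagation [9]. Head domination was introduced in that area by Kimelfeld et al. [13].

The closest results on existence concern approximation of tensors. Best approximations of bounded non-negative rank always exist [16]. Tensor networks on trees define closed sets, whereas networks with cycles need not, both without [5] and with [14] non-negativity. Geiger et al. [11] describe the closures of graphical models. These results concern arbitrary targets. In a repair problem, the target is the answer of the *same* query on a database that contains every permitted fact. Closedness is then the wrong criterion: the triangle query has a non-closed set of answers, yet it always admits repairs. Nor do these results classify the complexity of deciding existence for a fixed query. For general polynomial optimisation, Ahmadi and Zhang [2] show that deciding existence of an optimal solution is strongly $\mathsf{NP}$-hard.

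We borrow several tools. Brambles come from [21, 1]. Our reducts are a form of the canonical connections of [17] and of collapsibility in statistics [4]. Lemma 9 relativises the fact that an acyclic join dependency follows from its multivalued dependencies [7]. Encoding arithmetic by sums of rank-one matrices follows the idea of Shitov [22]. Replacing infinitesimals by repeated squaring is standard; see, e.g., [20].

## 2 Preliminaries

### 2.1 Annotated databases and queries

Throughout, $K$ is $\mathbb R_{\ge0}$ or $\mathbb Q_{\ge0}$. A *$K$-database* $D$ assigns an annotation in $K$ to each fact over a finite domain $A$. Its *support* $\mathrm{Supp}(D)$ is the set of facts with non-zero annotation. Whether $D$ satisfies a first-order sentence depends only on its support. Databases given as inputs have rational annotations written in binary.

The letter $q$ denotes a *self-join-free conjunctive query*. This is an existentially quantified conjunction of atoms with pairwise distinct relation symbols, each applied to a tuple of distinct variables. We write $V$ for its variables and $F$ for its free variables. We treat an atom $e$ as a set of variables.

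A *valuation* $\theta\colon V\to A$ *uses* one fact for each atom. Its *weight* $W_D(\theta)$ is the product of the annotations of these facts. The annotated answers are
$$q^D(\vec a)=\sum_{\theta|_F=\vec a}W_D(\theta)\qquad(\vec a\in A^F).$$

Two variables are *adjacent* if they share an atom. This defines connected sets and components. For $Y\subseteq V$, let $N(Y)$ be the set of variables outside $Y$ that are adjacent to a variable in $Y$, and let $N[Y]=Y\cup N(Y)$. A set is *guarded* if some atom contains it. A *bound component* is a component $C$ of $V\setminus F$; note that $N(C)\subseteq F$. The query is *acyclic* if its hypergraph has a tree decomposition whose bags are guarded.

### 2.2 Repairs

A *denial constraint* is a sentence $\forall\vec z\,\neg\phi$, where $\phi$ is a conjunction of at least one relational atom and any number of equalities and disequalities. Constants are allowed. Keys and negated facts are examples. Denial constraints are preserved under deletion of facts and hold in the empty database.

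**Definition 1.** Let $\Sigma$ be a finite set of denial constraints. A *candidate* for a $K$-database $D$ is a $K$-database $D'$ with $D'\models\Sigma$ and $\mathrm{Supp}(D')\subseteq\mathrm{Supp}(D)$. An *$\mathcal R(q,\Sigma)$-repair* of $D$ is a candidate that minimises
$$d(D,D')=\sum_{\vec a\in A^F}\bigl|q^D(\vec a)-q^{D'}(\vec a)\bigr|.$$

In the terms of [10], the hard constraints are $\Sigma$, the positive hard queries are the formulae $\neg R(\vec z)$, and the only soft query is $q$. There are no soft constraints or negative hard queries. The empty database is always a candidate.

### 2.3 Decision problems

For a fixed $\mathcal R=\mathcal R(q,\Sigma)$, the problem $\exists\mathcal R$-repair asks whether a given database has a repair. For a fixed first-order sentence $\psi$, the problem $\mathcal R$-CQA$(\psi)$ asks whether all repairs of a given database satisfy $\psi$. We compare them with two other problems.

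> **Problem:** Attainment
> **Instance:** An existential formula $\varphi(z)$ over $(\mathbb R,+,\cdot,<,0,1)$
> **Question:** Does $\{z\mid\varphi(z)\}$ have a least element?

> **Problem:** $\mathrm{H10}(\mathbb Q)$
> **Instance:** A multivariate polynomial with integer coefficients
> **Question:** Does it have a rational zero?

By the normal form recalled in Section A.4, Attainment amounts to asking whether a polynomial optimisation problem has an optimal solution. A problem is *Attainment-complete* if it is equivalent to Attainment under polynomial-time many-one reductions.

Let $\exists\mathbb R$ be the class of problems that reduce to the existential theory of the reals, and let $\forall\mathbb R$ be the class of their complements. Attainment is hard for both classes, and hence for $\mathsf{NP}$ and $\mathsf{coNP}$. To see this, given an existential sentence $\chi$, consider the formulae $z=0\wedge\chi$ and $z=1\vee(z>0\wedge\chi)$.

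Recent preprints prove that $\mathrm{H10}(\mathbb Q)$ is undecidable [18, 8]. None of our proofs uses this.

## 3 Classification of soft queries

We begin with a database that has no repair.

| STOCK | SERVES | CLIENT | WANTS |
|---|---|---|---|
| (apple, 1) | (1, $s_1$) | ($s_1$, Ann) | (Ann, apple) |
| (bean, 1) | (1, $s_2$) | ($s_2$, Ann) | (Ann, bean) |
| (apple, 2) | (2, $s_1$) | ($s_3$, Ann) | (Bob, corn) |
| (corn, 2) | (2, $s_3$) | ($s_1$, Bob) | |
| (bean, 3) | (3, $s_1$) | | |

*Table 1: Products, warehouses, shops and customers. Every listed fact has annotation 1.*

**Example 2.** On the database of Table 1, consider the soft query
$$q(x,y,z)=\exists w\,\bigl(\mathrm{STOCK}(x,w)\wedge\mathrm{SERVES}(w,y)\wedge\mathrm{CLIENT}(y,z)\wedge\mathrm{WANTS}(z,x)\bigr).$$
The answers (apple, $s_1$, Ann) and (bean, $s_1$, Ann) have value 2. The answers (apple, $s_2$, Ann), (bean, $s_2$, Ann), (apple, $s_3$, Ann) and (corn, $s_1$, Bob) have value 1.

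Let $\Sigma$ forbid STOCK(bean, 3). Delete this fact, and annotate SERVES(1, $s_1$) with $2$, STOCK(apple, 2) with $\epsilon$, and SERVES(2, $s_3$) with $1/\epsilon$. This candidate has distance $\epsilon$.

No candidate has distance $0$. The contributions of warehouse 1 to the first four answers form a $2\times2$ matrix of rank at most one. Three of these answers have no other source, which forces warehouse 1 to contribute $2$ to (apple, $s_1$, Ann). The valuation for this answer through warehouse 2 must therefore have weight $0$. But each of its four facts is needed by another answer.

The following definition isolates the cause.

**Definition 3.** A *bramble* of $q$ is a family of non-empty connected sets of variables such that any two of them are met by a common atom, but no atom meets all of them. It is *rooted in $X$* if every member meets $X$.

The query is *stable* if there is no bound component $C$ with a bramble rooted in $N(C)$. It is *head-dominated* [13] if $N(C)$ is guarded for every bound component $C$.

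Head-dominated queries are stable, since an atom containing $N(C)$ meets every set that meets $N(C)$.

Stability can also be described by a reduction procedure. A *flap* is a non-empty connected set $Y$ such that $N(Y)$ is guarded. We write $q-Y$ for the query obtained by removing the variables of $Y$ from all atoms; nullary atoms are allowed. An *$X$-reduct* of $q$ is obtained by removing flaps disjoint from $X$, one at a time, until none is left.

**Proposition 4.** *Let $q'$ be any $X$-reduct of $q$. Then $q$ has no bramble rooted in $X$ if and only if $q'$ is acyclic. Acyclic queries are stable, and stability can be tested in polynomial time.*

**Example 5.** The triangle $R_1(x,y)\wedge R_2(y,z)\wedge R_3(z,x)$ is cyclic but head-dominated. The query $\exists w\,(R_4(x,w)\wedge R_5(w,u))$ is stable but not head-dominated, and so is its conjunction with the triangle.

The query of Example 2 is unstable, because $\{y\},\{x,w\},\{x,z\}$ is a bramble rooted in $N(\{w\})=\{x,y\}$. It becomes head-dominated if $w$ is made free, and also if $x$ is made bound.

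We can now state our results. Table 2 summarises them.

**Theorem 6.** *Let $q$ be a self-join-free conjunctive query and $K=\mathbb R_{\ge0}$.*

1. *If $q$ is stable, then every database has an $\mathcal R(q,\Sigma)$-repair for every finite set $\Sigma$ of denial constraints.*
2. *Otherwise there is a fact $f$ such that $\exists\mathcal R(q,\{\neg f\})$-repair is Attainment-complete.*

*For all $q$ and $\Sigma$, existence of a repair reduces to Attainment in polynomial time.*

**Theorem 7.** *Let $q$ be a self-join-free conjunctive query and $K=\mathbb Q_{\ge0}$.*

1. *If $q$ is head-dominated, then every database has an $\mathcal R(q,\Sigma)$-repair for every finite set $\Sigma$ of denial constraints.*
2. *Otherwise there is a fact $f$ such that $\exists\mathcal R(q,\{\neg f\})$-repair and $\mathrm{H10}(\mathbb Q)$ are equivalent under computable many-one reductions.*

**Theorem 8.** *Let $q$ be a self-join-free conjunctive query and $K=\mathbb R_{\ge0}$.*

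1. *If $q$ is head-dominated, then $\mathcal R(q,\Sigma)$-CQA$(\psi)$ is in $\Delta^p_2$ for every finite set $\Sigma$ of denial constraints and every first-order sentence $\psi$.*
2. *Otherwise there are a fact $f$ and a conjunction of facts $\psi$ such that the complement of $\mathcal R(q,\{\neg f\})$-CQA$(\psi)$ is Attainment-complete.*

| Soft query | Existence over $\mathbb R_{\ge0}$ | Existence over $\mathbb Q_{\ge0}$ | Complement of CQA over $\mathbb R_{\ge0}$ |
|---|---|---|---|
| head-dominated | always | always | in $\Delta^p_2$ |
| stable, not head-dominated | always | equivalent to $\mathrm{H10}(\mathbb Q)$ | Attainment-complete |
| unstable | Attainment-complete | equivalent to $\mathrm{H10}(\mathbb Q)$ | Attainment-complete |

*Table 2: Overview. The lower bounds hold for a suitable forbidden fact and, in the last column, a suitable $\psi$.*

Given [18, 8], the two entries equivalent to $\mathrm{H10}(\mathbb Q)$ are undecidable. This applies already to the soft query $\exists w\,(R_4(x,w)\wedge R_5(w,u))$, even though repairs introduce no new facts.

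## 4 Conclusions and Future work

Over the non-negative reals and rationals, a preference alone can rule out every repair. For one self-join-free conjunctive soft query, with denial constraints and without insertions, we determined exactly when this happens and how hard it can be to detect. The two criteria differ, so the choice between real and rational annotations matters even for rational inputs.

The following questions remain open.

- What are the criteria for queries with self-joins, or for several soft queries that share relations?
- What changes if insertions are allowed? Our proof of Theorem 6(1) uses that every answer of a candidate is an answer of the original database.
- Can one classify pairs $(q,\Sigma)$, for instance when $\Sigma$ consists of keys?

## A Proofs

### A.1 Brambles and exchange

We use two simple observations. For every atom $e$, each component of $V\setminus e$ is a flap. Every bramble of $q-Y$ is a bramble of $q$.

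*Proof of Proposition 4.* First, an acyclic query has no bramble. For each member of a bramble, the nodes whose bags meet it would form a subtree of the decomposition. These subtrees would intersect pairwise and hence have a common node. An atom containing the bag of that node would meet every member.

Now let $\mathcal B$ be a bramble of $q$ rooted in $X$, and let $Y$ be a flap disjoint from $X$. No member lies inside $Y$, so a member that meets $N[Y]$ also meets $N(Y)$. Since $N(Y)$ is guarded, the sets $Z\setminus Y$ for $Z\in\mathcal B$ are still connected, and any two are still met by a common atom. They form a bramble of $q-Y$ rooted in $X$. By induction $q'$ has a bramble, so it is not acyclic.

Conversely, suppose that $q$ has no bramble rooted in $X$. We work in $q'$, where every flap meets $X$. We claim that for every flap $Y$, some atom contains $N(Y)$ and meets $Y$.

Suppose that this fails for $Y$. For an atom $e\supseteq N(Y)$, put $Y_e=Y$. For any other atom $e$, let $Y_e$ be the component of $V\setminus e$ that contains the non-empty guarded set $N(Y)\setminus e$. Then $Y_e\cap e=\emptyset$ for all $e$. Each $Y_e$ either equals $Y$ or meets the guarded set $N(Y)$, so any two are met by a common atom. As all $Y_e$ are flaps, they form a bramble rooted in $X$. This contradiction proves the claim.

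By induction on the size of a flap $Y$, we now construct a tree decomposition of $N[Y]$ with guarded bags. It will cover all atoms that meet $Y$, and its root bag will contain $N(Y)$. Take $e$ as in the claim and use $e\cap N[Y]$ as the root bag. Each component of $Y\setminus e$ is a smaller flap whose neighbourhood lies in this bag, so its decomposition can be attached below the root. Applying this to the components of $V$ shows that $q'$ is acyclic.

Finally, let $Y$ be a flap with $N(Y)\subseteq e$. Either $Y$ contains a component of $V\setminus e$, or $N[Y]\subseteq e$ and every singleton in $Y$ is a flap. So reducts can be computed by trying only singletons and components of the sets $V\setminus e$. Acyclicity can be tested in polynomial time [7]. ∎

For valuations $\theta,\theta'$, let $\theta[\theta'/Y]$ agree with $\theta'$ on $Y$ and with $\theta$ elsewhere. Every atom lies in $N[Y]$ or avoids $Y$. Hence, if $\theta$ and $\theta'$ agree on $N(Y)$, then every weight function $W=W_D$ satisfies
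$$W(\theta)\,W(\theta')=W(\theta[\theta'/Y])\,W(\theta'[\theta/Y]).\tag{1}$$
A set $\Phi$ of valuations is *closed under exchange* if $\theta[\theta'/Y]\in\Phi$ for all $Y\subseteq V$ and all $\theta,\theta'\in\Phi$ that agree on $N(Y)$. We write $\Phi|_X$ for the set of restrictions of its members to $X$.

**Lemma 9.** *Let $\Phi$ be closed under exchange, and let $t$ be a valuation with $t|_e\in\Phi|_e$ for every atom $e$. If no bramble is rooted in $X$, then $t|_X\in\Phi|_X$.*

*Proof.* If $Y$ is a flap, then $\Phi|_{V\setminus Y}$ is closed under exchange for $q-Y$. Indeed, given $Z\subseteq V\setminus Y$, put $Z'=Z\cup Y$ if $Z$ meets $N(Y)$, and $Z'=Z$ otherwise. Since $N(Y)$ is guarded, the neighbourhood of $Z'$ in $q$ equals that of $Z$ in $q-Y$. So an exchange on $Z$ is induced by an exchange on $Z'$.

By Proposition 4, it therefore suffices to show that $t\in\Phi$ when $q$ is acyclic. Root a tree decomposition with guarded bags $B_n$. Let $V_n$ be the union of the bags in the subtree of the node $n$. We show by induction that $t|_{V_n}\in\Phi|_{V_n}$.

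Start with some $\theta\in\Phi$ that agrees with $t$ on $B_n$. For each child $c$ of $n$ in turn, take $\theta_c\in\Phi$ that agrees with $t$ on $V_c$, and replace $\theta$ by $\theta[\theta_c/(V_c\setminus B_n)]$. This stays in $\Phi$, because $N(V_c\setminus B_n)\subseteq V_c\cap B_n$. The result agrees with $t$ on $V_n$. ∎

### A.2 Queries that always admit a repair

For $Y\subseteq V$, let $E_Y$ be the set of atoms that meet $Y$. For $b\in A^{N(Y)}$, let $g_Y^D(b)$ be the sum, over all extensions of $b$ to $N[Y]$, of the product of the annotations of the facts used for $E_Y$.

*Proof of Theorems 7(1) and 8(1).* The value $q^D(\vec a)$ is the product of two kinds of factors: the annotations for the atoms inside $F$, and the numbers $g^D_C(\vec a|_{N(C)})$ for the bound components $C$. For each $C$, choose an atom $e_C\supseteq N(C)$.

Let $S\subseteq\mathrm{Supp}(D)$, and let $D_S$ be the restriction of $D$ to $S$. For each $C$, multiply the annotation of each $e_C$-fact of $D_S$ by $g_C^D(b)/g_C^{D_S}(b)$, where $b$ lists its values on $N(C)$. Use the factor $1$ if the denominator is zero.

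These factors are positive and depend only on free variables. The resulting database has support $S$, and every answer of $D_S$ regains its value in $D$. All other answers have value $0$ in every database with support $S$. Thus the least distance for support $S$ is attained, and it equals the total value of the lost answers. There are finitely many supports, so a repair exists over either choice of $K$.

The supports of repairs are exactly the sets $S\models\Sigma$ that minimise this loss. The loss is computable in polynomial time, and its values have a common denominator of polynomial length. Binary search with an $\mathsf{NP}$ oracle finds the minimum. One more oracle call decides whether an optimal $S$ falsifies $\psi$. ∎

For the rest of this subsection, $K=\mathbb R_{\ge0}$. For a set $S$ of facts, let $\mathcal M(q,S)=\{q^{D'}\mid\mathrm{Supp}(D')\subseteq S\}$.

**Lemma 10.** *Let $Y$ be a flap of bound variables. For every $S$ there is an $S'$ with $\mathcal M(q,S)=\mathcal M(q-Y,S')$. If $q$ is stable, then so is $q-Y$.*

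*Proof.* We may assume that each fact of $S$ is used by a valuation that uses only facts of $S$. Obtain $S'$ by deleting the columns for $Y$. Choose an atom $e_0\supseteq N(Y)$.

Let $D'$ have support in $S$. Keep its annotations for the atoms outside $E_Y$, and annotate the facts of $S'$ for $E_Y$ with $1$. Then multiply the annotation of each $e_0$-fact by $g_Y^{D'}(b)$, where $b$ lists its values on $N(Y)$. Each valuation of $V\setminus Y$ now weighs as much as all its extensions together did in $D'$. Hence the answers are unchanged.

Conversely, let $D''$ have support in $S'$. Let $\nu(b)$ count the extensions of $b\in A^{N(Y)}$ to $N[Y]$ whose facts for $E_Y$ lie in $S$. Give each fact of $S$ the annotation of its shortened version in $D''$. Then divide the annotation of each $e_0$-fact by the corresponding $\nu(b)$, which is positive by our assumption. Again each valuation of $V\setminus Y$ weighs as much as its extensions together.

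For the last claim, each bound component of $q-Y$ lies in a bound component $C$ of $q$, and its neighbourhood lies in $N(C)$. ∎

**Lemma 11.** *Let $q$ be stable and have no flap of bound variables. Let $\Phi$ be closed under exchange. If $t|_e\in\Phi|_e$ for every atom $e$, and $t|_F\in\Phi|_F$, then $t\in\Phi$.*

*Proof.* Let $C$ be a bound component, and suppose that a bramble is rooted in $N[C]$. For each atom $e$, choose a member that avoids $e$ and enlarge it to a component $Y_e$ of $V\setminus e$. The sets $Y_e$ form a bramble of flaps rooted in $N[C]$. By stability, some $Y_e$ avoids $N(C)$. It is connected and meets $C$, so it lies inside $C$. This contradicts the hypothesis on flaps.

By Lemma 9, there is therefore some $\theta_C\in\Phi$ that agrees with $t$ on $N[C]$. Take $\theta\in\Phi$ that agrees with $t$ on $F$, and replace $\theta$ by $\theta[\theta_C/C]$ for each $C$ in turn. Each step stays in $\Phi$, and the result is $t$. ∎

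*Proof of Theorem 6(1).* Let $P=q^D$. Since $\Sigma$ is preserved under deletion, the annotated answers of the candidates form a finite union of sets $\mathcal M(q,S)$ with $S\subseteq\mathrm{Supp}(D)$. It suffices to show that each such set has a point nearest to $P$. We use only the following property of $P$:
$$P(\vec a)=0\ \text{ implies }\ Q(\vec a)=0\quad\text{for all }Q\in\mathcal M(q,S).\tag{2}$$
By Lemma 10, we may assume that $q$ has no flap of bound variables.

For $W\colon A^V\to\mathbb R_{\ge0}$, let $\pi W$ be obtained by summing out the bound variables. Then $\|P-\pi W\|_1\ge\|W\|_1-\|P\|_1$. Hence $\|P-\pi W\|_1$ has a minimiser $W$ on the closure of $\{W_{D'}\mid\mathrm{Supp}(D')\subseteq S\}$. Write $W=\lim_n W_{D_n}$, and let $\Phi$ be the support of $W$. Identity (1) passes to the limit, so $\Phi$ is closed under exchange. If $\Phi$ is empty, the empty database is optimal, so assume that it is not.

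We first correct $D_n$ so that it is exact on $\Phi$. Let $S_0$ be the set of facts used by members of $\Phi$. For large $n$, these facts have positive annotations in $D_n$. Define a linear map $L\colon\mathbb R^{S_0}\to\mathbb R^\Phi$ by letting $(L\lambda)(\theta)$ be the sum of $\lambda$ over the facts used by $\theta$.

The vectors $\log W_{D_n}|_\Phi$ lie in the image of $L$ and converge to $\log W|_\Phi$. The image is closed, and $L$ has a linear right inverse on it. So there are $\lambda_n\to0$ with
$$L\lambda_n=\log W|_\Phi-\log W_{D_n}|_\Phi .$$
Obtain $D_n'$ from $D_n$ by multiplying the annotation of each $f\in S_0$ by $\exp(\lambda_n(f))$ and deleting all other facts. Then $W_{D'_n}=W$ on $\Phi$, and $W_{D'_n}\to0$ outside $\Phi$.

A valuation $t\notin\Phi$ with positive weight in $D'_n$ satisfies $t|_e\in\Phi|_e$ for every atom $e$. By Lemma 11, $t|_F\notin\Phi|_F$. Hence $q^{D'_n}=\pi W$ on $\Phi|_F$.

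Outside $\Phi|_F$ we have $\pi W=0$. There, by (2) and convergence, $0\le q^{D'_n}\le P$ for large $n$. So for large $n$, every value of $q^{D_n'}$ is at least as close to $P$ as the corresponding value of $\pi W$. Thus $q^{D'_n}$ is a nearest point. ∎

### A.3 Simulating polynomial minimisation

Let $q$ not be head-dominated. Fix a bound component $C$ with $N(C)$ unguarded. Our construction has a *plain* version and, if $q$ is unstable, a *bramble* version. For the latter, choose $C$ with a bramble $Y_1,\dots,Y_r$ rooted in $N(C)$. This implies that $N(C)$ is unguarded.

Let $U$ be a minimal unguarded subset of $N(C)$. Then $|U|\ge2$. Choose an atom $e_\star$ that meets $C$, a variable $y\in U\setminus e_\star$, and a variable $x\in U\setminus\{y\}$. Put $U'=U\setminus\{x,y\}$.

We call values of $x$ *rows*, values of $y$ *columns*, and pairs of them *cells*. There is a row $0$ and a column $0$. A *design* is a finite set of *layers*, each named by a fresh constant. A *rigid* layer has a rectangle $I\times J$ of cells. A *loose* layer has a set of cells in row $0$. A design determines the following valuations.

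- For a layer $\ell$, a cell $(i,j)$ of $\ell$ and a set $B\subseteq U'$, the valuation $\theta_{\ell,i,j,B}$ maps $x$ to $i$, $y$ to $j$, all of $C\cup B$ to $\ell$, and everything else to $0$. For loose layers, only $B=\emptyset$ is allowed.
- In the bramble version, we add the constant valuation $t\equiv0$ and valuations $t_1,\dots,t_r$. Here $t_k$ maps $Y_k$ to a fresh constant $p_k$ and everything else to $0$.

Let $S$ be the set of facts used by these valuations. We identify a cell $(i,j)$ with the answer that has $x=i$, $y=j$ and $0$ elsewhere. The weight of $\theta_{\ell,i,j,\emptyset}$ is the *entry* of $\ell$ at $(i,j)$. It contributes to that cell, and $t$ contributes to $(0,0)$.

We call the remaining valuations *private*. Each of them is the only listed valuation for its answer, because $B$ and $Y_k\cap N(C)$ are non-empty sets of free variables.

**Lemma 12.** *For every design, the following hold.*

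1. *The listed valuations are the only ones that use only facts of $S$.*
2. *Prescribe a positive rank-one matrix of entries for each rigid layer and non-negative entries for each loose layer. In the bramble version, also prescribe a positive weight for $t$. Then some database with support in $S$ realises these values and gives all private valuations weight $1$. Its support is $S$ if all prescribed values are positive. For rational values, it is rational and computable in polynomial time.*
3. *Suppose that all private valuations have weight in $[1-\delta,1+\delta]$, where $\delta\le1/2$. Then the entries $w$ of each rigid layer satisfy $w_{ij}w_{i'j'}=(1+O(\delta))\,w_{ij'}w_{i'j}$, with a constant depending only on $q$. In the bramble version, $t$ has positive weight.*

*Proof.* (1) Let $\theta$ use only facts of $S$. A fact containing $p_k$ comes from $t_k$. So if $\theta$ takes the value $p_k$, then by connectivity it does so exactly on $Y_k$. It cannot take two such values, since some atom meets both sets.

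Suppose that $\theta$ takes a layer name $\ell$ on $C$. By connectivity, it is constant on $C$, and all atoms meeting $C$ use facts of that layer. So on $N[C]$ it agrees with a valuation of the layer. It takes no value $p_k$, since $Y_k$ meets $N(C)$. Hence it is $0$ outside $N[C]$ and is listed.

Otherwise, all atoms meeting $C$ use facts of $t,t_1,\dots,t_r$. Then all values of $\theta$ lie in $\{0,p_1,\dots,p_r\}$, and $\theta$ is $t$ or some $t_k$.

(2) Start with all annotations equal to $1$. Let the rigid layer $\ell$ have prescribed entries $a_ib_j$. Choose an atom that contains $x$ and meets $C$, and multiply its facts of layer $\ell$ and row $i$ by $a_i$. By minimality of $U$, some atom contains $U\setminus\{y\}$. Divide by $a_i$ those of its facts that have row $i$ and the value $\ell$ on some variable of $U'$. The net effect is to multiply exactly the entries of $\ell$ in row $i$ by $a_i$. Treat the columns symmetrically.

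For loose layers, choose an atom that contains $y$ and meets $C$. Each valuation of a loose layer has its own fact for this atom, which sets its weight.

Finally, set the weight of $t$ through its $e_\star$-fact, which no layer uses. Restore the weight $1$ of each $t_k$ through a fact containing $p_k$.

(3) Let $i\ne i'$ and $j\ne j'$. The valuations of the layer with row in $\{i,i'\}$ and column in $\{j,j'\}$ form a cube with one direction for each variable of $U$. Since $U$ is unguarded, every atom omits some $u\in U$. Changing $u$ pairs each even vertex of the cube with an odd vertex that uses the same fact for this atom.

Hence the product of the weights over the even vertices equals the product over the odd vertices. All but four vertices are private, which gives the estimate.

In the bramble version, every atom avoids some $Y_k$. So each fact used by $t$ is used by some $t_k$ and has positive annotation. ∎

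A *program* is a sequence $v_1,\dots,v_m$. Its first $n\ge1$ members are inputs $\xi_1,\dots,\xi_n\in[0,1]$. Each later member $v_g$ is $1$, $1-v_a$, $(v_a+v_b)/2$ or $v_av_b$, with $a,b<g$. All values lie in $[0,1]$. The program computes the polynomial $h=v_m$. A *minimiser* is a point at which $h$ takes its minimum $h^*$ over the real cube $[0,1]^n$.

**Proposition 13.** *For each version of the construction, there is a fact $f$ depending only on $q$ with the following property. From a program one can compute in polynomial time a database $D$ such that, for $\mathcal R(q,\{\neg f\})$:*

1. *In the plain version, $D$ has a repair if and only if $h$ has a minimiser in $K^n$. Moreover, for a conjunction of facts $\psi$ depending only on $q$, some repair falsifies $\psi$ if and only if $h$ has a minimiser in $K^n$ with $\xi_1=1$.*
2. *In the bramble version, $D$ has a repair if and only if $h$ has a minimiser in $K^n$ with $\xi_1>0$.*

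*Proof.* **The equations.** Consider the following system, where $g$ ranges over the members of the program.

| Case | Equations |
|---|---|
| every $g$ | $z_g+\bar z_g=3$ |
| $v_g$ is an input | $z_g+s_g=2$ and $\bar z_g+\bar s_g=2$ |
| $v_g=1$ | $z_g=2$ |
| $v_g=1-v_a$ | $z_g+z_a=3$ |
| $v_g=(v_a+v_b)/2$ | $2\bar z_g+z_a+z_b=6$ |
| $v_g=v_av_b$ | $\alpha_g+\bar z_a=3$, $\ \beta_g+\bar z_b=3$, and $\alpha_g\beta_g+\bar z_a+\bar z_b+\bar z_g=7$ |
| output | $\mu+z_m=3$ |

Its non-negative solutions correspond to the points $\xi\in[0,1]^n$ through
$$z_g=1+v_g(\xi),\quad \bar z_g=2-v_g(\xi),\quad s_g=1-\xi_g,\quad\bar s_g=\xi_g,\quad\alpha_g=z_a,\quad\beta_g=z_b,\quad\mu=2-h(\xi).$$

**The design.** Let $\Gamma\ge2$ be an integer, fixed below. Take one column for each equation, using column $0$ for $\bar z_1+\bar s_1=2$. Take one further column $o$. The *target* of the cell in row $0$ of an equation's column is the right-hand side of that equation. The target of $(0,o)$ is $2/\Gamma$. We list the layers with their *intended* entries.

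- Each unknown $u$ among the $z_g$ and $\bar z_g$ has a rigid layer. Its rows are $0$ and a new row, and its columns are the equations containing $u$. If $u$ has coefficient $c_j\in\{1,2\}$ in equation $j$, the entries in column $j$ are $c_ju$ in row $0$ and $c_j$ in the new row.
- Each $s_g$ and $\bar s_g$ is the single entry of a loose layer, placed in the column of its equation. In the bramble version, we omit the layer of $\bar s_1$, and the weight of $t$ takes its role.
- Each product has three rigid layers. Let $j_1,j_2,j_3$ be the columns of its three equations, let $i,i'$ be new rows, and let $j'$ be a new column. The layers are
$$\begin{array}{c|cc}&j_1&j_3\\\hline 0&\alpha_g&\alpha_g\beta_g\\ i&1&\beta_g\end{array}\qquad\quad
\begin{array}{c|cc}&j_2&j_3\\\hline i&3-\beta_g&3-\beta_g\\ i'&1&1\end{array}\qquad\quad
\begin{array}{c|cc}&j_2&j'\\\hline 0&\beta_g&1\\ i&\beta_g&1\end{array}$$
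- The output has one rigid layer. With $j$ the column of its equation and $i$ a new row, it is
$$\begin{array}{c|cc}&j&o\\\hline 0&\mu&\mu/\Gamma\\ i&\Gamma&1\end{array}$$
- A loose layer $\star$ covers row $0$ in all equation columns and in column $o$.

In every other cell, the intended entries add up to a number that does not depend on the unknowns. This number is the target of the cell. The answers of private valuations have target $1$.

Set all unknowns to $1/4$. The intended entries are then positive, and they fall short of the target in every cell of $\star$. Let the entries of $\star$ make up the differences. Lemma 12(1) and (2) give a database $D$ with support $S$ whose answers equal the targets.

Since $y\notin e_\star$, all valuations of the layer $\star$ use the same $e_\star$-fact $f$. No other listed valuation uses it. Thus the layer $\star$ vanishes in every candidate.

**Upper bound on the distance.** Let $\xi\in[0,1]^n\cap K^n$, with $\xi_1>0$ in the bramble version. Realise the corresponding solution by Lemma 12(2) and delete $f$. This candidate meets every target except at $(0,o)$, and its distance is $h(\xi)/\Gamma$. Such points $\xi$ are dense in the cube. So the infimum of the distances is at most $h^*/\Gamma$.

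**Lower bound on the distance.** Let $D'$ be a candidate, and let $\delta$ be its total error on the answers other than $(0,o)$. If $\delta>1/2$, its distance exceeds $h^*/\Gamma$. So assume that $\delta\le1/2$. The constants in $O(\cdot)$ below depend only on $q$.

Read off the unknowns from the entries of their layers in $D'$ as follows:

- $z_g$ and $\bar z_g$ are taken in row $0$ of the column of $z_g+\bar z_g=3$;
- $\alpha_g$, $\beta_g$ and $\mu$ are taken at $(0,j_1)$, $(0,j_2)$ and $(0,j)$ in the displayed layers;
- $s_g$ and $\bar s_g$ are the weights of their valuations.

All these values, and all entries outside the output layer, lie in $[0,8]$. An entry whose intended value is a constant is alone in its cell, so it is within $\delta$ of that constant. The same holds for the weights of private valuations.

By Lemma 12(3), the layers of $z_g$ and $\bar z_g$ have their intended entries up to $O(\delta)$. For a product, apply the lemma to its third, second and first layer in this order. Pass from one layer to the next using the target $3$ of the cells $(i,j_2)$ and $(i,j_3)$. This again gives the intended entries up to $O(\delta)$.

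Hence every equation holds up to $O(\delta)$. For the output layer, the lemma shows that the value at $(0,o)$ is $(\mu+O(\delta))/\Gamma$.

Put $\hat v_g=z_g-1$. Since $s_g,\bar s_g\ge0$, each input value $\hat v_g$ is within $O(\delta)$ of some $\xi_g\in[0,1]$. Each other $\hat v_g$ obeys its instruction up to $O(\delta)$. The instructions are Lipschitz on $[-1,7]^2$. By induction, there is an integer $c\ge1$ depending only on $q$ such that
$$|\hat v_g-v_g(\xi)|\le c^g\delta\quad\text{for all }g,$$
and the error at $(0,o)$ is at least $(h(\xi)-c^{m+1}\delta)/\Gamma$. Fix $\Gamma=2c^{m+1}$, which has polynomial length. Then
$$d(D,D')\ \ge\ h(\xi)/\Gamma+\delta/2 .$$

**Conclusion.** The infimum of the distances is $h^*/\Gamma$. Every minimiser allowed in the upper bound yields a repair. Conversely, a repair has $\delta=0$, so it encodes an exact solution whose point $\xi\in K^n$ is a minimiser.

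In the bramble version, $\xi_1=\bar s_1$ is the weight of $t$, which is positive by Lemma 12(3).

In the plain version, give fixed names to the layer and the column of $s_1$. Let $\psi$ be the conjunction of the facts used by its valuation. A repair falsifies $\psi$ exactly when $s_1=0$, that is, when $\xi_1=1$. ∎

### A.4 Complexity of existence and of consistent answers

Programs can compute any integer polynomial up to a positive affine change. More precisely, let $p$ be given as a list of monomials in values that a program has already computed. Then the program can be extended to compute $\lambda p+\lambda'$ for some constants $\lambda>0$ and $\lambda'$, in time polynomial in the size and the degree of $p$.

To do so, compute the monomials, and replace each monomial $M$ that has a negative coefficient by $1-M$. Multiply each by the absolute value of its coefficient divided by a common power of two. These dyadic numbers in $[0,1]$ are obtained from $0$ and $1$ by averaging. Finally, average the terms along a complete binary tree, padded with zeros.

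We also use two known facts.

- **Normal form** [19]. From an existential formula $\varphi(z)$ one can compute in polynomial time a non-negative integer polynomial $G(w_1,\dots,w_k)$ of degree at most $4$ such that $\{z\mid\varphi(z)\}=\{w_1\mid G(w)=0\}$.
- **Small constants.** For each fixed number of quantifier blocks there is a polynomial $p$ with the following property. The truth value of a prenex formula $\chi(\epsilon)$ of length $L$ over the reals is constant on $(0,2^{-2^{p(L)}}]$. Indeed, quantifier elimination [6] yields univariate integer polynomials whose coefficients have $2^{L^{O(1)}}$ bits, and Cauchy's bound applies to their non-zero roots.

The next lemma is a routine application of these facts. The selector variable $\xi_1$ is used as in [2].

**Lemma 14.** *From an instance of Attainment one can compute in polynomial time a program with the following property. For a yes-instance, some minimiser has $\xi_1=1$. For a no-instance, every minimiser has $\xi_1=0$.*

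*Proof.* Let $T=\{z\mid\varphi(z)\}$. We may assume that $T\neq\emptyset$: applying $z\mapsto z/(1+|z|)$ and adding the open interval $(1,2)$ does not change the answer. Take $G$ from the normal form, and let
$$\kappa(\epsilon)=\min\{w_1\mid G(w)=0,\ \|w\|_\infty\le1/\epsilon\}.$$
Choose positive numbers $\epsilon_1,\epsilon_2,\gamma,\eta$, in this order, to meet the following conditions.

1. The value $\kappa(\epsilon_1)$ is defined, and it equals $\min T$ if that minimum exists.
2. We have $\epsilon_2\le\epsilon_1$. If $T$ has an element below $\kappa(\epsilon_1)$, then $\kappa(\epsilon_2)<\kappa(\epsilon_1)$.
3. If $\kappa(\epsilon_2)<\kappa(\epsilon_1)$, then $\kappa(\epsilon_2)+2\gamma<\kappa(\epsilon_1)$.
4. For $i=1,2$, the number $\kappa_i=\min\{w_1+G(w)/\eta\mid\|w\|_\infty\le1/\epsilon_i\}$ lies in $[\kappa(\epsilon_i)-\gamma,\ \kappa(\epsilon_i)]$.

Each condition holds for all sufficiently small values of its parameter; for the last one this follows from compactness. Each is expressed by a formula of polynomial length with a bounded number of quantifier blocks, in which the earlier parameters are defined by repeated squaring. So each parameter can be taken to be $2^{-2^k}$, for a polynomially bounded $k$ computable in polynomial time. A program obtains this number from $1/2$ by $k$ squarings.

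If $T$ has a least element, then $\kappa_1\le\kappa(\epsilon_1)=\kappa(\epsilon_2)\le\kappa_2+\gamma$. Otherwise,
$$\kappa_1\ge\kappa(\epsilon_1)-\gamma>\kappa(\epsilon_2)+\gamma\ge\kappa_2+\gamma.$$

In the objective defining $\kappa_i$, substitute $w=(2u-\mathbf 1)/\epsilon_i$, where $u$ ranges over the unit cube. Add $\gamma$ when $i=2$, and multiply both objectives by $\eta\epsilon_1^4\epsilon_2^4$. This gives integer polynomials $h_1,h_2$ of bounded degree in $u$ and the four parameters. We have $\min h_1\le\min h_2$ exactly for yes-instances. A program for a positive affine image of $\xi_1h_1(u)+(1-\xi_1)h_2(u)$ has the required property. ∎

*Proof of the remaining parts of Theorems 6 and 8.* The lower bounds follow from Lemma 14 and Proposition 13.

For the upper bounds, introduce one real variable for each fact of $\mathrm{Supp}(D)$. The fixed sentences $\Sigma$ and $\psi$ unfold into polynomial-size Boolean combinations of statements that such a variable is positive. Hence the set $T$ of distances of candidates is defined by an existential formula of polynomial size. So is the set $T'$ of distances of candidates that falsify $\psi$.

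A repair exists exactly when $T$ has a least element. Some repair falsifies $\psi$ exactly when $\inf T\in T'$. This holds exactly when the set
$$T'\cup\{z\mid z>z'\text{ for some }z'\in T\}$$
has a least element. ∎

*Proof of Theorem 7(2).* Let $p(X_1,\dots,X_k)$ be an integer polynomial. We may assume that its degree $\Delta$ is at least $1$. On the cube $[0,1]^{k+3}$, consider the integer polynomial
$$\Bigl(u^{\Delta}\,p\bigl(\tfrac{2u_1-1}{u},\dots,\tfrac{2u_k-1}{u}\bigr)\Bigr)^2+\bigl(2v^2-1-u(2w-1)\bigr)^2 .$$
Its minimum is $0$, taken at $u=0$, $u_1=\dots=u_k=1/2$ and $v=1/\sqrt2$.

A rational zero has $u>0$, because $\sqrt2$ is irrational. It therefore yields a rational zero of $p$. Conversely, let $\vec a$ be a rational zero of $p$. Choose a rational $u\in(0,1]$ with $|ua_i|\le1$ for all $i$, and put $u_i=(1+ua_i)/2$. Choose a rational $v\in[0,1]$ with $|2v^2-1|\le u$, and solve for $w$.

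So there is a rational minimiser exactly when $p$ has a rational zero. Proposition 13(1) now reduces $\mathrm{H10}(\mathbb Q)$ to existence of a repair.

For the other direction, every real candidate is a limit of rational candidates with the same support. So the infimum of the distances is the same over both semirings. It is a real algebraic number, computable by quantifier elimination. If it is irrational, there is no rational repair. Otherwise, existence of a rational candidate at that distance is an existential sentence over the ordered field $\mathbb Q$. By Lagrange's four-square theorem, this sentence can be rewritten as a single polynomial equation over $\mathbb Q$. ∎
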